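# How Much Label Inference Advantage Does Learning Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

The advantage of a label inference attack is the amount by which it beats the Bayes classifier on the training labels. Label differential privacy (label-DP) bounds this advantage for every prior. For learning a class of VC dimension $d$ to excess risk $\alpha$ from $n$ examples, the best bound it can certify is about $d/(n\alpha)$. We ask how small the advantage of an accurate learner can really be, still in the worst case over priors, and we determine the answer up to logarithmic factors. If accuracy is required at every noise level, the label-DP bound is optimal. If it is required under a margin condition, the advantage can be far smaller. For noiseless learning the optimum is about $1/n+d^2/(\alpha n^2)$. Once $n\ge d^2/\alpha$, the best attack therefore gains only a constant number of labels in the whole dataset. We also find the optimum at every level of Massart noise.

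## 1 INTRODUCTION

When features are public and labels are sensitive, an accurate model predicts most of its own training labels. Wu, Zhou, Weinberger and Guo (2023) therefore proposed to score a label inference attack by its *advantage* over the Bayes classifier. They proved that $(\varepsilon,\delta)$-label-DP limits the advantage to $\tau=1-\frac{2(1-\delta)}{1+e^\varepsilon}$, for every feature matrix, label distribution and attack. Later work computed the advantage of particular mechanisms (Busa-Fekete et al., 2024) and sharpened the conversion from privacy parameters to attack success (Kulynych et al., 2025).

These results start from a mechanism or a privacy parameter. They do not say how much advantage is forced by learning itself. Learning a class of VC dimension $d$ to excess risk $\alpha$ can require $\tau\gtrsim d/(n\alpha)$, even with noiseless labels. The guarantee then concedes about $d/\alpha$ extra labels to the attacker, however large the dataset is. Is that necessary?

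We determine the least worst-case advantage of an accurate learner. Write $\Delta$ for the Massart margin and $\kappa=d/(n\alpha\Delta^3)$. Up to logarithmic factors, and for sample sizes at which learning is possible, the answer is as follows.

| Accuracy is required | Least advantage | Best label-DP guarantee |
|---|---|---|
| at every noise level | $\dfrac{d}{n\alpha}$ | $\dfrac{d}{n\alpha}$ |
| under margin $\Delta\gg\alpha$ | $\dfrac1{n\Delta}+\dfrac dn\min\{\kappa,\sqrt\kappa\}$ | $\dfrac{d}{n\alpha}$ |
| on noiseless labels | $\dfrac1n+\dfrac{d^2}{\alpha n^2}$ | $\dfrac{d}{n\alpha}$ |

The noise assumption is used only for accuracy. As in the theorem of Wu et al., the advantage bounds hold for all independent label priors, including those that violate the assumption. In the noiseless case, advantage $\gamma$ is reached with $O(d/\alpha+1/\gamma+d/\sqrt{\alpha\gamma})$ examples. Calibrating $\varepsilon$ requires $\Omega(d/(\alpha\gamma))$.

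## 2 PRELIMINARIES

**Notations.** A learner $\mathcal M$ maps features $X\in\mathcal X^n$ and labels $y\in\{\pm1\}^n$ to a random classifier. All maps are assumed measurable. The class $\mathcal H$ has VC dimension at most $d$, where $1\le d\le n$, and $\mathcal H_X\subseteq\{\pm1\}^n$ is its set of patterns on $X$. We put $\ell=\log(en/d)$, so $|\mathcal H_X|\le e^{d\ell}$ by Sauer's lemma. The letters $c,C$ denote positive absolute constants.

**Threat model.** Given $X$, the labels are independent with means $\mu_i=\mu(X_i)$, where $\mu:\mathcal X\to[-1,1]$. A label of mean zero is called *fair*. The attacker sees $X$, $\mu$ and the learner's output, and returns $\hat y\in\{\pm1\}^n$.

**Definition 1 (Advantage).** Following Wu et al. (2023), with zero-one utility, let
$$\mathrm{Adv}(\mathcal M,X,\mu)=\sup_{\text{attacks}}\frac1n\sum_{i=1}^n\Big(\mathbb P(\hat y_i=y_i)-\frac{1+|\mu_i|}2\Big).$$
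The *worst-case advantage* $\mathrm{Adv}^*(\mathcal M)$ is its supremum over all $X$ and $\mu$.

**Definition 2 (Accuracy).** Consider distributions whose Bayes classifier $h^*$ lies in $\mathcal H$ and whose regression function $\mu(x)=\mathbb E[y\mid x]$ satisfies $|\mu|\ge\Delta$ (Massart and Nédélec, 2006). The excess risk of $h$ is $\mathbb E[|\mu(x)|\mathbf 1\{h(x)\ne h^*(x)\}]$. A learner is *$(\alpha,\Delta)$-accurate* for $\mathcal H$ if, on $n$ i.i.d. examples from any such distribution, its expected excess risk is at most $\alpha$.

Thus $\Delta=1$ is the noiseless case, and $\Delta=0$ allows arbitrary noise.

**Known guarantees.** Call a learner *$\tau$-stable* if changing one label changes its output law by at most $\tau$ in total variation (TV). An $(\varepsilon,\delta)$-label-DP learner is $\tau$-stable for the value of $\tau$ in Section 1 (Kairouz et al., 2015). We know of two ways to bound $\mathrm{Adv}^*$ for a general VC class.

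1. *Label-DP.* The exponential mechanism on $\mathcal H_X$ is $(\alpha,0)$-accurate with $\varepsilon=O(d\ell/(n\alpha))$ once $n\ge Cd/\alpha^2$ (McSherry and Talwar, 2007; see also Chaudhuri and Hsu, 2011; Beimel et al., 2013). This gives $\mathrm{Adv}^*=O(d\ell/(n\alpha))$. A better conversion from $\varepsilon$ can change only the constant, because randomized response has advantage $\tau/2$ on fair labels.

2. *Counting.* If the output ranges over $\mathcal H_X$, a deterministic attack has at most $e^{d\ell}$ possible guess vectors. Hoeffding's inequality and a union bound give $\mathrm{Adv}^*=O(\sqrt{d\ell/n})$.

**Influences.** Let $T_i(X,\mu)$ be the TV distance between the output laws with $y_i$ set to $+1$ and to $-1$, when the other labels are drawn from $\mu$. It does not depend on $\mu_i$. The probability $p$ of any output event is affine in $\mu_i$, and
$$|\partial p/\partial\mu_i|\le T_i(X,\mu)/2.\tag{1}$$
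The next lemma identifies the worst-case advantage, up to a factor of two in each direction, with a weighted total influence. That quantity is a relative of average sensitivity (Varma and Yoshida, 2021).

**Lemma 1.** *Let $s=n\,\mathrm{Adv}^*(\mathcal M)$.*

*(a) $n\,\mathrm{Adv}(\mathcal M,X,\mu)\le\frac12\sum_i(1-|\mu_i|)\,T_i(X,\mu)$.*

*(b) Let the points of $X$ be distinct, and let $R\in\{-1,0,1\}^n$ have independent coordinates with means $\mu_i$. Then*
$$T_i(X,\mu)\le\mathbb E\,T_i(X,R),\qquad\sum_i\mathbb P(R_i=0)\,\mathbb E\,T_i(X,R)\le2s.$$
*In particular, $\sum_i(1-|\mu_i|)T_i(X,\mu)\le2s$.*

*Proof.* (a) Let $b$ be the less likely value of $y_i$, with probability $q=(1-|\mu_i|)/2$. An attack that guesses $b$ on the event $A$ gains
$$q\,\mathbb P(A\mid y_i=b)-(1-q)\,\mathbb P(A\mid y_i=-b)\le qT_i.$$

(b) Drawing $R$ and then labels with means $R_i$ produces the prior $\mu$. Convexity of TV gives the first inequality. Since the points are distinct, each value of $R$ is itself an admissible prior. Under that prior the best attack gains $T_i(X,R)/2$ on each fair label and nothing elsewhere, so
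$$\sum_{i:R_i=0}T_i(X,R)\le2s.\tag{2}$$
Take expectations, using that $T_i(X,R)$ is independent of $R_i$. For the last claim take $R_i\in\{0,\operatorname{sign}\mu_i\}$. ∎

## 3 IS THE LABEL-DP GUARANTEE THE BEST POSSIBLE?

The answer depends on where the learner must be accurate. All our lower bounds use the class $\mathcal T_d$ of functions $(j,v)\mapsto\operatorname{sign}(v-t_j)$ on $[d]\times\mathbb R$, with $t\in\mathbb R^d$. It has VC dimension $d$. We call $\{j\}\times\mathbb R$ *block* $j$.

### 3.1 Optimality without a Margin

Part (a) below adapts the stability lower bound of Dagan and Feldman (2020) to labels. Part (b) combines Lemma 1 with the integration by parts used in fingerprinting (Dwork et al., 2015).

**Theorem 1.** *Let $\alpha\le1/16$.*

*(a) A $\tau$-stable, $(\alpha,1)$-accurate learner for $\mathcal T_d$ has $\tau\ge d/(8n\alpha)$.*

*(b) Every $(\alpha,0)$-accurate learner for $\mathcal T_d$ has $\mathrm{Adv}^*\ge d/(64n\alpha)$.*

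*Proof.* (a) Put mass $4\alpha/d$ on each point $(j,0)$, and the remaining mass on $(1,2)$. Choose each $t_j$ uniformly from $\{\pm1\}$. Changing $t_j$ changes $4n\alpha/d$ training labels in expectation. It therefore changes the probability of predicting $+1$ at $(j,0)$ by at most $4n\alpha\tau/d$. Hence $\alpha\ge2\alpha(1-4n\alpha\tau/d)$.

(b) Take features uniform on $[d]\times[0,1]$. Let $\mu=u_j$ on block $j$, where $u$ is uniform on $[-\beta,\beta]^d$ and $\beta=8\alpha$. Let $\psi_j(u)$ be the expected prediction on a fresh point of block $j$. The excess risk is $\frac1{2d}\sum_j(|u_j|-u_j\psi_j)$. Accuracy and integration by parts give
$$\frac{d\beta}4\le\sum_j\mathbb E[u_j\psi_j]=\frac12\sum_j\mathbb E[(\beta^2-u_j^2)\,\partial_j\psi_j].$$
By (1) and Lemma 1(b), $\sum_j|\partial_j\psi_j|\le2s/(1-\beta)\le4s$. Hence $s\ge d/(8\beta)$. ∎

### 3.2 A Smaller Advantage for Noiseless Learning

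By Theorem 1(a), removing the noise does not improve the label-DP parameter. It does improve the advantage. If many labels are uncertain, the dataset is unlikely to be close to $\mathcal H_X$, and the learner can check this before it answers. The check is in the spirit of propose-test-release (Dwork and Lei, 2009), but it tests the attacker's uncertainty.

**Theorem 2.** *For every $\tau$-stable learner $\mathcal B$ with $\tau>0$, there is a learner $\mathcal M$ that has the same output law as $\mathcal B$ whenever $y\in\mathcal H_X$, and that satisfies*
$$\mathrm{Adv}^*(\mathcal M)\le\frac{250}{n\log(1+\frac1{\tau d})}\le\frac{250(1+\tau d)}n.$$
*In particular, if $n\ge d/\alpha$, then $\mathcal H$ has an $(\alpha,1)$-accurate learner with $\mathrm{Adv}^*\le250/\big(n\log(1+n\alpha/d^2)\big)$.*

*Proof.* Let $\rho(y)$ be the Hamming distance from $y$ to $\mathcal H_X$. Put $v=1/(\tau d)$ and $\Lambda=\frac12\log(1+v)$. The learner runs $\mathcal B$ with probability
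$$g(y)=\Big(1-\frac{\log(1+\rho(y)/d)}\Lambda\Big)_+,$$
and otherwise outputs a fixed classifier.

Let $y'$ differ from $y$ in one label. Then $|g(y)-g(y')|\le2/(\Lambda(d+\rho(y)))$. Also, $g(y)>0$ forces $d+\rho(y)<de^\Lambda$. The two output laws are thus at TV distance at most
$$|g(y)-g(y')|+\tau g(y)\le\frac{K}{d+\rho(y)},\qquad K=\frac2\Lambda+\tau de^\Lambda\le\frac5{\log(1+v)}.$$
The last step uses $\log(1+v)\le v/\sqrt{1+v}$. By convexity, $T_i\le K\,\mathbb E[1/(d+\rho)]$ for every $i$.

Fix any prior $\mu$. Generate $y$ by making label $i$ fair with probability $1-|\mu_i|$ and equal to $\operatorname{sign}\mu_i$ otherwise. Condition on the set of fair labels, and let $N$ be its size. We claim that the conditional mean of $1/(d+\rho)$ is at most $100/(N+1)$. This is immediate if $N<100d$. Otherwise, Sauer's lemma and Hoeffding's inequality on the fair coordinates give
$$\mathbb P(\rho\le N/4)\le(eN/d)^de^{-N/8}\le e^{-N/16}.$$
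The conditional mean is then at most $4/N+e^{-N/16}\le20/N$, which proves the claim.

Let $\bar N=\mathbb EN=\sum_i(1-|\mu_i|)$, which we may assume is positive. Then
$$\mathbb E\frac1{N+1}=\int_0^1\mathbb E\,t^N\,dt\le\int_0^1e^{-\bar N(1-t)}\,dt\le\frac1{\bar N}.$$
Lemma 1(a) now gives $n\,\mathrm{Adv}\le(\bar N/2)\cdot100K/\bar N=50K$.

For the last statement we use the one-inclusion graph algorithm. From $k$ noiseless examples it has expected error at most $d/(k+1)$ (Haussler et al., 1994). Define it arbitrarily on inconsistent inputs, and run it on a random subset of $k=\lfloor d/\alpha\rfloor$ examples. This learner is $(\alpha,1)$-accurate and $d/(n\alpha)$-stable. ∎

## 4 A MARGIN PROVABLY REDUCES ATTACK ADVANTAGE

With noisy labels the test in Theorem 2 rejects almost every dataset, because a constant fraction of the labels can be uncertain. We instead denoise the labels, and test how many of the denoised labels remain undecided.

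**Theorem 3.** *Let $\alpha,\Delta\in(0,1]$, $n\ge300d\ell/(\alpha\Delta)$ and $\kappa=d/(n\alpha\Delta^3)$. Then $\mathcal H$ has a proper, $2$-label-DP, $(\alpha,\Delta)$-accurate learner with*
$$\mathrm{Adv}^*\le C\Big(\frac{\ell}{n\Delta}+\frac{d\,\ell^3}n\min\{\kappa,\sqrt\kappa\}\Big).$$

**The learner.** Set
$$\lambda=\frac\Delta{4\ell},\qquad r=\frac{64d\ell}{\Delta^2},\qquad\beta=\frac{300d\ell}{n\alpha}\le\Delta.$$
Take $(a,b)=(\beta,0)$ if $\beta\le\Delta^3$, and $(a,b)=(\sqrt{\beta\Delta^3},\beta)$ otherwise. In both cases $a\le\Delta^2$, $b\le\Delta$ and $a+b\ge\beta$.

On $[-1,1]$ let $w(t)=d/n+1-t^2$, and let $\phi$ be an even function with $\phi''=1/w$. Then $|\phi'|\le\log(1+n/d)\le\ell$. Write $\Phi(p)=\sum_i\phi(p_i)$, and let $\mathcal K$ be the convex hull of $\mathcal H_X$.

1. Form $z=y+\xi$, where the $\xi_i$ are independent with density $e^{-|t|}/2$.
2. Compute the soft labels and their total indecision,
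$$m(z)=\arg\max_{p\in\mathcal K}\ \langle z,p\rangle-\lambda\Phi(p),\qquad V(z)=\sum_iw(m_i)=d+n-\|m\|_2^2.$$
3. Let $g(z)=\min\{1,(2-V/(3r))_+\}$. With probability $1-g(z)$, output a fixed member of $\mathcal H$.
4. Otherwise draw $h\in\mathcal H_X$ with probability $\pi_z(h)\propto\exp\langle h,am+bz\rangle$. Output a member of $\mathcal H$ with this pattern, chosen using only $X$ and $h$.

Step 1 is the label noise of ALIBI (Malek Esmaeili et al., 2021), and it makes the learner $2$-label-DP. Step 4 is an exponential mechanism. Relabeling the data before a private learning step goes back to Beimel et al. (2015).

Write $\bar h=\mathbb E_{\pi_z}h$. The log-partition function equals $\langle\bar h,am+bz\rangle$ plus the entropy of $\pi_z$, and that entropy is at most $d\ell$. Therefore
$$\langle p-\bar h,\,am+bz\rangle\le d\ell\qquad\text{for all }p\in\mathcal K.\tag{3}$$

The statistic $V$ is useful because it controls the total sensitivity of the soft labels, and hence also its own. The proof is a local-norm argument of the kind used in online learning.

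**Lemma 2.** *The map $m$ is Lipschitz. Wherever it is differentiable, its Jacobian $J$ satisfies $\|J^\top v\|_1\le\|v\|_\infty V/\lambda$ for all $v\in\mathbb R^n$.*

*Proof.* Let $m=m(z)$ and $m'=m(z')$. Adding the two first-order optimality conditions gives
$$\lambda\langle\nabla\Phi(m')-\nabla\Phi(m),m'-m\rangle\le\langle z'-z,m'-m\rangle.$$
Since $\phi''\ge1/2$, the map is Lipschitz. Take $z'=z+\eta\sigma$ with $\sigma\in\{\pm1\}^n$, and let $\eta\to0$. For $u=J\sigma$ we obtain $\lambda\sum_iu_i^2/w(m_i)\le\|u\|_1$. By Cauchy–Schwarz,
$$\|u\|_1^2\le V\sum_i\frac{u_i^2}{w(m_i)}\le\frac{V\|u\|_1}\lambda.$$
Thus $\|J\sigma\|_1\le V/\lambda$. Finally, $\|J^\top v\|_1=\max_\sigma\langle v,J\sigma\rangle$. ∎

*Proof of Theorem 3.* **Advantage.** Fix any $X$ and any prior. Let $Q_z$ be the law of the outcome of steps 3 and 4, with rejection counted as a separate outcome. Each $Q_z(o)$ is Lipschitz in $z$, hence differentiable almost everywhere.

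For $t\in[-1,1]$, the density of $t+\xi_i$ is at most $e^2$ times the density of $z_i$. Moving $y_i$ continuously from $-1$ to $1$ therefore gives $T_i\le e^2\,\mathbb E\sum_o|\partial_iQ_z(o)|$. By Lemma 1(a),
$$n\,\mathrm{Adv}\le\frac{e^2}2\,\mathbb E\Big[2\|\nabla g\|_1+g\sum_h\|\nabla\pi_z(h)\|_1\Big].\tag{4}$$

The bracket vanishes when $V>6r$, so assume $V\le6r$. Since $\nabla V=-2J^\top m$, Lemma 2 gives
$$\|\nabla g\|_1\le\frac{2V}{3r\lambda}\le\frac4\lambda.$$
Since $\nabla\pi_z(h)=\pi_z(h)(aJ^\top+bI)(h-\bar h)$, it also gives
$$\sum_h\|\nabla\pi_z(h)\|_1\le\frac{2aV}\lambda+b\,\mathbb E_{\pi_z}\|h-\bar h\|_1\le\frac{12ar}\lambda+2b\,\mathbb E_{\pi_z}\|h-m\|_1.$$

It remains to bound the last expectation. By optimality of $m$,
$$\langle z,\bar h-m\rangle\le\lambda\big(n\phi(1)-\Phi(m)\big)\le\lambda\ell\sum_i(1-|m_i|)\le\frac{\Delta V}4.$$
We have $|h_i-m_i|=1-h_im_i$. Applying (3) with $p=m$ gives
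$$\mathbb E_{\pi_z}\|h-m\|_1=n-\|m\|_2^2+\langle m-\bar h,m\rangle\le V+\frac{d\ell+b\Delta V/4}a\le\frac{481d\ell}a.$$
Substituting these bounds into (4),
$$n\,\mathrm{Adv}\le C\Big(\frac\ell\Delta+\frac{ad\ell^2}{\Delta^3}+\frac{bd\ell}a\Big)\le C\Big(\frac\ell\Delta+2d\ell^2\min\Big\{\frac\beta{\Delta^3},\sqrt{\frac\beta{\Delta^3}}\Big\}\Big).$$
Since $\beta/\Delta^3=300\ell\kappa$, this is the claimed bound.

**Accuracy on the sample.** Now assume the margin condition, condition on $X$, and identify $h^*$ with its pattern. The function $\mathcal E(p)=\langle\mu,h^*-p\rangle$ is affine, and on $\mathcal K$ it satisfies
$$\Delta\|p-h^*\|_1\le\mathcal E(p)\le\|p-h^*\|_1.$$

For $|t|\le1/2$ we have $\mathbb Ee^{t(z_i-\mu_i)}\le e^{t^2/2}/(1-t^2)\le e^{2t^2}$. For $h\in\mathcal H_X$ we have $\|h-h^*\|_2^2=2\|h-h^*\|_1$. Apply a Chernoff bound with parameter $\Delta/8$ and a union bound. With probability at least $1-e^{-d\ell}\ge1-d/n$, every $h\in\mathcal H_X$ satisfies
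$$\langle z-\mu,h-h^*\rangle\le\frac\Delta2\|h-h^*\|_1+\frac{16d\ell}\Delta.$$
On this event the following inequality holds on $\mathcal H_X$, and hence, both sides being affine, on all of $\mathcal K$:
$$\langle z,h^*-p\rangle\ge\frac{\mathcal E(p)}2-\frac{16d\ell}\Delta.\tag{5}$$

Optimality of $m$ gives $\langle z,h^*-m\rangle\le\lambda\ell\|m-h^*\|_1\le\mathcal E(m)/4$. With (5), this yields $\mathcal E(m)\le64d\ell/\Delta$ and $\|m-h^*\|_1\le r$. Hence $V\le d+2r\le3r$, and step 3 does not reject.

Moreover,
$$\langle h^*-\bar h,m\rangle\ge\|\bar h-h^*\|_1-2r\ge\mathcal E(\bar h)-2r.$$
Combine this with (5) for $p=\bar h$ and (3) for $p=h^*$:
$$(a+b/2)\,\mathcal E(\bar h)\le d\ell+2ar+16bd\ell/\Delta\le145d\ell.$$
Thus $\mathcal E(\bar h)\le290d\ell/\beta$.

Let $f_h(x)=|\mu(x)|\mathbf 1\{h(x)\ne h^*(x)\}$. Its sample mean is $P_nf_h=\mathcal E(h)/(2n)$. The output $\hat h$ therefore satisfies $\mathbb EP_nf_{\hat h}\le145\alpha/300+d/n$.

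**Generalization.** We use offset symmetrization (Liang et al., 2015). Let $Pf_h$ be the population mean of $f_h$, which is the excess risk of $h$. With a second sample $X'$ and random signs $\sigma_i$,
$$n\,\mathbb E\sup_h(Pf_h-2P_nf_h)\le\mathbb E\sup_h\sum_i\Big[\tfrac32\sigma_i\big(f_h(X_i')-f_h(X_i)\big)-\tfrac12\big(f_h(X_i')+f_h(X_i)\big)\Big].$$
Because $0\le f_h\le1$, each sum $S_h$ on the right has $\mathbb E_\sigma e^{4S_h/9}\le1$. There are at most $(2en/d)^d$ different sums. The right side is thus at most $\frac94d\log(2en/d)\le4d\ell$. Since $d\ell/n\le\alpha/300$,
$$\mathbb EPf_{\hat h}\le\frac{290\alpha}{300}+\frac{6d\ell}n\le\alpha.\qquad∎$$

### 4.1 Matching Lower Bounds

Every term in Theorems 2 and 3 is needed. The following theorem applies to all learners, whether or not they are private or proper. Its proof is in Appendix A.

**Theorem 4.** *Let $0<\alpha\le\Delta/2000$ and $n\ge d/(\alpha\Delta)$. Every $(\alpha,\Delta)$-accurate learner for $\mathcal T_d$ satisfies both*
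$$\mathrm{Adv}^*\ge c\Big(\frac{d^2}{\alpha n^2}+\frac1{n\log(1+n\alpha)}\Big)\tag{6}$$
*and*
$$\mathrm{Adv}^*\ge\frac c{\log^3n}\Big(\frac1{n\Delta}+\frac dn\min\{\kappa,\sqrt\kappa\}\Big).\tag{7}$$

Let $\gamma^*$ be the infimum of $\mathrm{Adv}^*$ over $(\alpha,\Delta)$-accurate learners, in the worst case over classes of VC dimension at most $d$. Theorems 2–4 give the following.

**Corollary 1.** *Let $0<\alpha\le\Delta/2000$. If $n\ge300d\ell/(\alpha\Delta)$, then, up to a factor $O(\log^3n)$ in each direction,*
$$\gamma^*\approx\frac1{n\Delta}+\min\Big\{\frac{d^2}{\alpha\Delta^3n^2},\ \frac1{\sqrt\alpha}\Big(\frac d{n\Delta}\Big)^{3/2}\Big\}.$$
*For $\Delta=1$ we have $\gamma^*=\Theta(d^2/(\alpha n^2))$ when $d/\alpha\le n\le d^2/\alpha$, and $\gamma^*=\Theta(1/(n\log(1+n\alpha)))$ when $n\ge d^3/\alpha$.*

**Interpretation of Corollary 1.** We ignore logarithms in this paragraph. The sample size for excess risk $\alpha$ and advantage $\gamma$ is
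$$\frac d{\alpha\Delta}+\frac1{\gamma\Delta}+\min\Big\{\frac d{\sqrt{\alpha\gamma\Delta^3}},\ \frac d{\Delta(\alpha\gamma^2)^{1/3}}\Big\}.$$
The first term is the cost of learning without privacy. It dominates when $\gamma\ge\alpha$, so an advantage equal to the excess risk costs no extra data. Certifying the same advantage through label-DP takes $d/\alpha^2$ examples. As $\gamma\to0$ the second term dominates, and it involves neither $d$ nor $\alpha$. Throughout the range of the corollary we have $\gamma^*\lesssim d/(n\Delta)$. This is below the label-DP bound by a factor $\Delta/\alpha$, and below the counting bound by a factor of at least $\sqrt{\Delta/\alpha}$.

## 5 DISCUSSION AND CONCLUSION

Wu et al. (2023) suggested choosing $\varepsilon$ from a target advantage. That rule is near-optimal when the learner must succeed at every noise level, and polynomially wasteful under a margin. Busa-Fekete et al. (2024) showed that the advantage can be far below the label-DP bound on particular distributions. Here the improvement holds for all priors at once, so it survives a mistaken assumption about the noise. Dagan and Feldman (2020) showed that $\gamma$-stable prediction needs $\Omega(d/(\alpha\gamma))$ examples even without noise. Resistance to label inference is therefore strictly cheaper than stability.

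**Limitations.** The advantage is an average over records, so a small value does not protect each individual as a small $\varepsilon$ does. Our learners may return a useless classifier when the margin condition fails. Theorem 1(b) shows that some such loss is unavoidable. The lower bounds are worst-case over classes, logarithmic gaps remain, and we treat only binary labels with zero-one utility. We make no claim of computational efficiency and report no experiments.

## A Proof of Theorem 4

Write $s=n\,\mathrm{Adv}^*(\mathcal M)$. An $(\alpha,\Delta)$-accurate learner is also $(\alpha,1)$-accurate. The hypotheses give $n\alpha\ge d$ and $n\ge2000d$. We prove three bounds:

1. $s\ge1/(8\log(16n\alpha))$, and $s\ge1/(8\Delta)$ if $\Delta\le1/2$.
2. $s\ge cd^2/(n\alpha)$.
3. $s\ge cd\min\{\kappa,\sqrt\kappa\}/\log n$ if $\Delta\le1/(5\log n)$.

Bounds 1 and 2 give (6). Bounds 1 and 3 give (7) when $\Delta\le1/(5\log n)$. For larger $\Delta$, (7) follows from (6), because $d^2/(n\alpha)=d\kappa\Delta^3$ and $1/\Delta<5\log n$.

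### A.1 The Dimension-Free Term

Spread mass $p$ uniformly on $B=\{1\}\times[0,1]$, with $\mu=u$ there. Spread the remaining mass uniformly on $\{1\}\times[2,3]$, with $\mu=1$. Let $\psi(u)$ be the probability of predicting $+1$ on a fresh point of $B$. By (1), Lemma 1(b) and $T_i\le1$,
$$|\psi'(u)|\le\min\{s/(1-|u|),\ np/2\}.$$

For $p=1$ and $\Delta\le1/2$, accuracy gives $\frac12\le\psi(\Delta)-\psi(-\Delta)\le4\Delta s$. For $p=4\alpha$, it gives
$$\frac12\le\psi(1)-\psi(-1)\le2\int_0^1\min\{s/v,\,2n\alpha\}\,dv\le\frac14+2s\log(16n\alpha).$$

### A.2 The Noiseless Term

**Reduction to ranks.** We use Ramsey's theorem as in Alon et al. (2019). Consider $n$ labeled training points and one test point in $[d]\times\mathbb N$, with distinct second coordinates. Their *type* consists of the block indices, the order of the second coordinates, and the training labels. There are finitely many types.

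Fix $0<\eta\le\alpha$. Color each $(n+1)$-subset of $\mathbb N$ by the list, over all types, of the probabilities that $\mathcal M$ predicts $+1$ at the test point, rounded down to multiples of $\eta$. Every finite coloring of these subsets is constant on the subsets of some infinite $A\subseteq\mathbb N$. Over $A$, the prediction probability is therefore within $\eta$ of a function $f$ of the type alone.

Now draw the $n+1$ points uniformly from $[d]\times[0,1]$, and the thresholds $t_j$ uniformly from $[0,1]$. Order the points first by block and then by position. We claim that predicting $+1$ with probability $f$ errs with probability at most $\alpha+\eta$ in this experiment.

To see this, take $N$-element subsets $A_1<\dots<A_d$ of $A$. Map position $v$ in block $j$, for points and thresholds alike, to the $\lceil Nv\rceil$-th element of $A_j$. This produces noiseless distributions, on which $\mathcal M$ is accurate. The probability of a collision tends to zero as $N\to\infty$, which proves the claim.

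**Choosing the features.** Let $S$ record the blocks and the order of the training points, and let $n_j$ be the number in block $j$. Let $e_j(S)$ be the error probability of $f$ given $S$ and a test point in block $j$. Call block $j$ *good* if $e_j(S)\le10\alpha$ and $n/(2d)\le n_j\le2n/d$.

By Markov's and Chebyshev's inequalities, the expected fraction of blocks that are not good is at most $1/5+4d/n<1/2$. Fix an $S$ with at least $d/2$ good blocks. Realize it by features $X$ over $A$, leaving an unused element of $A$ in every gap and at both ends.

Given $S$, the numbers $k_j$ of training points below the thresholds are independent, and $k_j$ is uniform on $\{0,\dots,n_j\}$. For a test point in block $j$, let $g$ be the number of training points of that block below it. By exchangeability, $(k_j,g)$ takes each value with $k_j\ne g$ with probability $1/((n_j+1)(n_j+2))$. This pair is independent of the other blocks. The correct label is $+1$ if $g>k_j$ and $-1$ if $g<k_j$.

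Let $F_j(k,g)$ be the mean of $f$ given $k_j=k$ and $g$. Put
$$\delta_j(k)=\max_g|F_j(k-1,g)-F_j(k,g)|.$$

**Accuracy forces influence.** Let $L=\lceil160n\alpha/d\rceil\le161n\alpha/d$. In a good block, $4L\le n_j$ and $L\ge4(n_j+2)e_j$. Sum $F_j(g-i,g)-F_j(g+i,g)$ over $L\le g\le n_j-L$ and $1\le i\le L$. Each term is one minus two error probabilities, so the sum is at least
$$L(n_j-2L+1)-(n_j+1)(n_j+2)e_j\ge L(n_j+1)/4.$$
By telescoping, the sum is at most $2L^2\sum_k\delta_j(k)$. Hence $\frac1{n_j+1}\sum_k\delta_j(k)\ge\frac1{8L}$.

**The attack.** In each block choose an independent random parity. Pair $k-1$ with $k$ for every $k\in\{1,\dots,n_j\}$ of that parity. Reveal the parities and the pair or singleton containing each $k_j$.

Given this information, the labels follow a product prior. The $k$-th label of block $j$ is fair if the revealed pair is $\{k-1,k\}$, and all other labels are fixed. That pair is revealed with probability $1/(n_j+1)$.

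The attacker can query the model at an unused point of any rank. So the influence of this fair label, averaged over the other blocks, is at least $\delta_j(k)-2\eta$. Averaging (2) over the revealed information gives
$$2s\ge\sum_j\frac1{n_j+1}\sum_k\delta_j(k)-2d\eta\ge\frac d{16L}-2d\eta.$$
Letting $\eta\to0$ proves bound 2.

### A.3 The Noisy Term

Put $q=\log n$ and assume $\Delta\le1/(5q)$. Define
$$\theta=\min\{\tfrac12,\kappa^{-1/2}\},\qquad L=\frac{4\alpha}\theta,\qquad W=\frac{\Delta L}\theta,\qquad w_0=\frac d{13nq\Delta^2}.$$
Since $\kappa\le\Delta^{-2}$, we have $\theta\ge\Delta$, and so $W\le L\le1/8$. Also $W\ge4\alpha\Delta\kappa=4d/(n\Delta^2)\ge w_0$.

**The distributions.** Features are uniform on $[d]\times[0,1]$. Independently for each block, draw $t_j$ uniformly from $[0,1]$ and $u_j-t_j$ uniformly from $[-W,W]$. Set
$$\mu(j,v)=\operatorname{sign}(v-u_j)\cdot\min\big\{\theta,\ \max\{\Delta,\ \theta|v-t_j|/L\}\big\}.$$
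The margin equals $\Delta$ within distance $W$ of $t_j$, and rises linearly to $\theta$ at distance $L$. The Bayes classifier lies in $\mathcal T_d$.

Given $X$, draw the $R_i$ independently, equal to $0$ with probability $1/2$ and to $\pm1$ with probabilities $(1\pm2\mu(X_i))/4$. Define
$$\Gamma_\mu(x)=n\,\mathbb E[T_1(X,R)\mid X_1=x],$$
with $\Gamma_\mu=0$ outside $[d]\times[0,1]$. Lemma 1(b) gives, for every such $\mu$,
$$\frac1d\sum_j\int\Gamma_\mu(j,v)\,dv\le4s.\tag{8}$$

**Influence cannot concentrate at the threshold.** Obtain $\mu'$ from $\mu$ by replacing $u_j$ with some $u'$ such that $|u'-t_j|\le W$ and $|u'-u_j|\le w_0$. The two functions differ on a set of mass at most $w_0/d$, on which $\mu'=-\mu=\pm\Delta$.

Let $Z$ be the likelihood ratio of $(X_i,R_i)_{i\ge2}$ under $\mu$ against $\mu'$. Let $\iota=\log\frac{1+2\Delta}{1-2\Delta}\le5\Delta$, so that $q\iota\le1$. For one point in the set where the functions differ, the $q$-th moment of its likelihood ratio is
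$$\tfrac12+\tfrac12(\cosh q\iota+2\Delta\sinh q\iota)\le1+13q^2\Delta^2.$$
Hence $\mathbb E_\mu Z^q\le\exp(13nw_0q^2\Delta^2/d)=e^q$, and $\mathbb P_\mu(Z>e^2)\le1/n$. Since $0\le T_1\le1$,
$$\Gamma_\mu(x)\le e^2\Gamma_{\mu'}(x)+1\qquad\text{for all }x.$$

Take $x=(j,u_j)$. Average over the allowed values of $u'$, which form an interval of length at least $w_0$, and then over $u_j$. Enlarge the range of $u'$ to $[t_j-W,t_j+W]$ and exchange the two integrals. This gives
$$\mathbb E\,\Gamma_\mu(j,u_j)\le1+\frac{e^2}{w_0}\,\mathbb E\int\Gamma_\mu(j,v)\,dv.\tag{9}$$

**Predictions move slowly.** Let $p_j(v,t)$ be the probability of predicting $+1$ at $(j,v)$ given $t_j=t$. Fix $X$, the offset $u_j-t_j$ and the other blocks, and move $t_j$. Each $\mu_i$ in block $j$ changes at speed at most $\theta/L$, except for one jump of size $2\Delta$ when $u_j$ passes $X_i$.

Apply (1) to the continuous motion and to the jumps. Then average, using $T_i(X,\mu)\le\mathbb E_RT_i(X,R)$. For all $v$ and $t'<t''$ we get $|p_j(v,t')-p_j(v,t'')|\le\int_{t'}^{t''}D_j(t)\,dt$, where
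$$D_j(t)=\frac1d\,\mathbb E\Big[\frac\theta{2L}\int\Gamma_\mu(j,v')\,dv'+\Delta\,\Gamma_\mu(j,u_j)\ \Big|\ t_j=t\Big].$$
By (8) and (9),
$$\sum_j\int_0^1D_j\le\frac{2s\theta}L+\frac{4e^2s\Delta}{w_0}+\Delta.\tag{10}$$

**Accuracy forces them to move.** Let $e_j$ be the probability that a fresh point $(j,v)$ of block $j$ has $|v-t_j|>L$ and is classified differently from the Bayes classifier. The margin at such points is $\theta$, so $\frac1d\sum_je_j\le\alpha/\theta=L/4$.

Integrate $p_j(v,v-b)-p_j(v,v+b)$ over $v\in[2L,1-2L]$ and $b\in[L,2L]$. The result is at least $L(1-4L)-e_j\ge L/2-e_j$, and at most $4L^2\int_0^1D_j$. Therefore
$$\sum_j\int_0^1D_j\ge\frac d{16L}.$$

Since $\Delta\le1/4\le d/(32L)$, comparison with (10) yields
$$s\ge cd\min\Big\{\frac1\theta,\frac{w_0}{\Delta L}\Big\}=cd\min\Big\{\frac1\theta,\frac{\theta\kappa}{52q}\Big\}.$$
If $\kappa\ge4$, then $1/\theta=\theta\kappa=\sqrt\kappa$. If $\kappa<4$, then $1/\theta\ge\theta\kappa=\kappa/2$. This proves bound 3, and with it the theorem. ∎
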